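# Deep Bias-Free GCN Kernels on Low-Dimensional Lattices Have a Matérn-5/2 Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide ReLU graph convolutional network (GCN) defines a Gaussian process on the nodes of a graph. Niu, Anitescu, and Chen studied the universality of its kernel, showed that it degenerates with depth, and proposed a low-rank approximation. How far these results can be strengthened depends on the small eigenvalues of the kernel. We determine every eigenvalue up to constant factors for a bias-free GCN on a periodic lattice of side $n$, with a stationary, non-negative, finite-range input covariance and any depth $2\le L\le n^2$. In dimension $d\le3$, the centered kernel is spectrally equivalent to a Matérn kernel of smoothness $5/2$ and length scale $\sqrt L$, followed by one graph convolution. Thus, frequencies that a linear network suppresses exponentially in $L$ decay only as $L^{-9/2}$. For $d\ge4$, the same tail appears next to a diffusion kernel, with a weight that vanishes with depth. In this setting we obtain the exact order of the smallest eigenvalue. For $d\le3$, regularly spaced labels, and small noise, we also obtain the exact order of the rank needed to approximate the posterior mean.

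## 1 Introduction

The covariance kernel of a Gaussian process (GP) determines both what the model can fit and how cheaply it can be approximated. Both properties are governed by the decay of its eigenvalues. On a graph, the standard examples are the diffusion kernel, whose eigenvalues decay exponentially in the frequency, and the Matérn kernel, whose eigenvalues decay polynomially (Borovitskiy et al., 2021).

Niu et al. (2023) obtain another kernel by letting the layers of a GCN (Kipf & Welling, 2017) become infinitely wide. They give a universality theorem, prove that without biases all node correlations tend to one with depth, and propose a Nyström scheme based on $N_a$ landmark nodes. Their analysis does not say how small the eigenvalues become or how large $N_a$ must be.

The linear network suggests an answer. Its $L$ convolutions form a diffusion kernel, which damps each nonzero frequency exponentially in $L$. Since ReLU only increases correlations, one may expect the nonlinear kernel to be at least as smooth and as easy to compress.

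We show that this expectation fails on lattices. Each activation creates new high-frequency content, with the spectrum of a Matérn-3/2 kernel. The subsequent convolutions, summed over all layers, act as a single resolvent of the graph Laplacian. They raise the smoothness from $3/2$ to $5/2$ and no further.

Our contributions concern bias-free networks of depth $2\le L\le n^2$ on $\mathbb Z_n^d$, with a stationary, non-negative, finite-range input covariance.

1. We give matching upper and lower bounds on every eigenvalue, with constants independent of the graph size, the depth, and the frequency (Theorem 1). For $d\le3$ the spectrum is of Matérn-5/2 type.
2. We make universality quantitative (Theorem 2). For $d\le3$, the smallest eigenvalue of the correlation matrix has order $\sigma_{\min}(A)^2L^{-9/2}$, where $A$ is the convolution operator.
3. For $d\le3$, labels on a sublattice, and small noise, we determine the order of the least rank that approximates the posterior mean (Theorem 3). This bounds $N_a$ from below for every choice of landmarks.

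## 2 Related Work

Most analyses of oversmoothing bound the distance to the dominant eigenspace by an exponential in the depth, with a rate set by the spectral gap (Oono & Suzuki, 2020; DeZoort & Hanin, 2023). Chen et al. (2025) find the exact asymptotic rate for linear networks. Depth limits at infinite width are studied by Huang et al. (2022), Niu et al. (2023), and Ayday et al. (2026). On a lattice the inverse gap has order $n^2$, so gap-based bounds give only a constant factor of decay over the depths considered here.

Individual modes have been studied by linearizing the covariance recursion at a fixed point, for convolutional networks (Xiao et al., 2018) and for GCNs (Epping et al., 2024). Each mode then has its own exponential rate. The tail that we find is created by the terms that linearization discards. Tamai et al. (2023) describe critical convolutional networks through scaling laws of absorbing phase transitions.

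The closest spectral result is that of Bietti & Bach (2021). They show that the GP kernel of a fully connected ReLU network on the sphere has the same eigenvalue decay at every fixed depth, corresponding to Matérn smoothness $3/2$. Cagnetta et al. (2022) treat hierarchical convolutional kernels as functions of the input signal. Our kernel is indexed by nodes, its exponent is different, and the estimates are uniform in depth. For the passage from eigenvalue decay to the required number of inducing points, see Burt et al. (2020).

The proof borrows several ideas. These are the power series of the activation kernel (Daniely et al., 2016), its probabilistic reading (Liang & Tran-Bach, 2022), the $l^{-2}$ rate of the scalar ReLU recursion (Hayou et al., 2019), and the truncation method of Fuk & Nagaev (1971). The change of behavior at $d=4$ parallels the threshold $p=1+2/d$ for the equation $\partial_tu=\nabla^2u-u^p$ (Gmira & Véron, 1984), with $p=3/2$. No result on that equation is used.

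## 3 The Deep GCN Kernel as a Matérn Kernel

Let $A$ be the graph convolution operator and $C^{(0)}$ the input covariance. Without biases, the kernel of Niu et al. (2023) is

$$
K^{(1)}=\sigma_w^2AC^{(0)}A^T,\qquad K^{(l+1)}=\sigma_w^2A\,g(K^{(l)})A^T. \tag{1}
$$

Here $g$ is the arc-cosine map (Cho & Saul, 2009):

$$
g(K)_{xy}=\tfrac12\sqrt{K_{xx}K_{yy}}\;f\Big(\frac{K_{xy}}{\sqrt{K_{xx}K_{yy}}}\Big),\qquad
f(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.
$$

**Setting.** Fix $d\ge1$ and two even, non-negative, finitely supported functions $a$ and $c_0$ on $\mathbb Z^d$. The stencil $a$ sums to one and is positive at the origin and at the unit vectors. The function $c_0$ is nonzero and has a non-negative Fourier transform. The node set is $\mathbb Z_n^d$, with $N=n^d$, and

$$
A_{xy}=a(x-y),\qquad C^{(0)}_{xy}=c_0(x-y).
$$

We assume $n\ge n_0$, where $n_0$ depends only on $d,a,c_0$.

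The main example is the periodic grid with the normalization of Kipf and Welling, for which $a$ is uniform on $\{0,\pm e_1,\dots,\pm e_d\}$. One-hot features give $C^{(0)}=I$, as do iid standard Gaussian features in the limit of many features.

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on $d,a,c_0$, and $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. The letters $c,C$ denote positive constants of this kind.

All matrices in (1) are diagonalized by the Fourier modes $x\mapsto e^{i\xi\cdot x}$, with $\xi\in\frac{2\pi}{n}\mathbb Z^d\cap(-\pi,\pi]^d$. Let $q(\xi)$ be the eigenvalue of $A^2$. Let $\bar K^{(L)}$ be $K^{(L)}$ divided by its common diagonal entry, and let $\Lambda_L(\xi)$ be its eigenvalue. This correlation matrix does not depend on $\sigma_w$.

### 3.1 The Spectrum

Define

$$
Z_L=\sum_{l=1}^Ll^{-d/4},\qquad \kappa_L=\frac{L^{1-d/4}}{Z_L}.
$$

Their orders are as follows.

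| | $d\le3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| $Z_L$ | $L^{1-d/4}$ | $\log(1+L)$ | $1$ |
| $\kappa_L$ | $1$ | $1/\log(1+L)$ | $L^{1-d/4}$ |

**Theorem 1.** *In the setting above, let $2\le L\le n^2$. Then $\Lambda_L(0)\asymp N$, and for every $\xi\ne0$,*

$$
\Lambda_L(\xi)\asymp\frac1{Z_L^2}\left[q(\xi)^L+\frac{\kappa_L\,q(\xi)}{(1+L|\xi|^2)^{(d+5)/2}}\right]. \tag{2}
$$

*In particular, if $d\le3$,*

$$
\Lambda_L(\xi)\asymp\frac{L^{d/2-2}\,q(\xi)}{(1+L|\xi|^2)^{(d+5)/2}}. \tag{3}
$$

The proofs are collected in the appendix. The Laplacian $\Delta=I-A$ has eigenvalues of order $|\xi|^2$. Hence (3) says that, as quadratic forms on vectors with zero sum,

$$
\bar K^{(L)}\asymp L^{d/2-2}\;A\,(I+L\Delta)^{-(5/2+d/2)}A^T .
$$

The middle factor is the lattice Matérn kernel of smoothness $5/2$ and length scale $\sqrt L$. The outer factors are the last graph convolution. The input covariance affects only the constants, even if it is singular.

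In (2), the term $q^L$ is the diffusion filter of the linear network. For $d\le3$ it is absorbed by the Matérn term. For $d\ge4$ it dominates at low frequencies as $L$ grows, while the Matérn term still determines the tail.

### 3.2 Universality

On a finite graph, universality means that the kernel matrix is positive definite. The next result gives the margin by which this holds.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$
\lambda_{\min}(\bar K^{(L)})\asymp\sigma_{\min}(A)^2\,\big(Z_L\,L^{(d+2)/4}\big)^{-3}.
$$

*For $d\le3$, the right side has order $\sigma_{\min}(A)^2L^{-9/2}$.*

Thus, depth costs only a polynomial factor in the smallest eigenvalue, and the smallest singular value of $A$ enters as it would for a single layer.

That factor cannot be removed. Theorem 3 of Niu et al. (2023) asserts positive definiteness for $L\ge3$ when $A$ is irreducible and non-negative and $C^{(0)}$ has no two linearly dependent rows. For a bias-free network, $A$ must also be invertible. On a cycle whose length is divisible by three, the Kipf–Welling operator is singular, and so is every $K^{(L)}$, even with $C^{(0)}=I$. In our setting, invertibility of $A$ is necessary and sufficient.

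### 3.3 Behavior in the Depth

For $d\le3$ and $|\xi|\ge L^{-1/2}$, formula (3) becomes

$$
\Lambda_L(\xi)\asymp L^{-9/2}\,q(\xi)\,|\xi|^{-(d+5)} .
$$

Depth and frequency separate. Once $L$ exceeds $|\xi|^{-2}$, additional layers, up to depth $n^2$, shrink all higher frequencies by the same factor, up to constants. The collapse in Theorem 4 of Niu et al. (2023) therefore has no exponential rate that is uniform in the graph size. This remains true at frequencies where $0<q(\xi)<1$ is fixed, so that each convolution removes a fixed fraction of the variance.

## 4 A Lower Bound for Low-Rank Approximation

Let $s$ divide $n$, and let the training set $b$ be the sublattice of spacing $s$. It has $N_b=N/s^d$ nodes. With prior covariance $\bar K=\bar K^{(L)}$ and noise variance $\epsilon$, the posterior mean at these nodes is $\Omega y_b$, where

$$
\Omega=\bar K_{bb}(\bar K_{bb}+\epsilon I)^{-1}.
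$$

The scheme of Niu et al. (2023) replaces $\Omega$ by a matrix of rank at most $N_a+1$. Let $r_\star$ be the least rank of any matrix $\widehat\Omega$ with $\|\Omega-\widehat\Omega\|_2<1/2$.

**Theorem 3.** *Under the assumptions of Theorem 1, let $d\le3$. There is $c>0$ such that, for $0<\epsilon\le c\,s^{-d}L^{d/2-2}$,*

$$
r_\star\asymp\min\Big\{N_b,\;N\big(\epsilon s^dL^{9/2}\big)^{-d/(d+5)}\Big\}.
$$

Any choice of landmarks that reaches this accuracy must satisfy $N_a+1\ge r_\star$. The same obstruction applies to random features and to every other low-rank factorization.

On a fully labeled two-dimensional grid, $r_\star$ has order $N\min\{1,\epsilon^{-2/7}L^{-9/7}\}$. It grows as a power of $1/\epsilon$, whereas a diffusion kernel needs only a power of $\log(1/\epsilon)$. For fixed $L,s,\epsilon$ in the stated range, $N_a$ must be proportional to $N$. The term $NN_a^2$ in the cost of the Nyström scheme is then cubic in $N$.

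The theorem concerns agreement with the exact posterior mean over all label vectors. A smaller landmark set may still predict well on a particular dataset.

## 5 The GraphSAGE Kernel

Niu et al. (2023) also derive the GraphSAGE update $K\gets\sigma_{w_1}^2g(K)+\sigma_{w_2}^2Ag(K)A^T$. On a lattice, its linear part is, up to scale, convolution with a probability distribution whose Fourier transform is

$$
\tilde q=\frac{\sigma_{w_1}^2+\sigma_{w_2}^2q}{\sigma_{w_1}^2+\sigma_{w_2}^2}.
$$

Our proofs use only that this distribution is even and finitely supported, and that its transform satisfies (4) below. For fixed $\sigma_{w_1}\ge0$ and $\sigma_{w_2}>0$, Theorems 1–3 therefore hold with $q$ replaced by $\tilde q$ and $\sigma_{\min}(A)^2$ by $\min\tilde q$. The constants then depend on $\sigma_{w_1}/\sigma_{w_2}$ as well.

## 6 Conclusions

We have determined, up to constants, the spectrum of the bias-free GCN kernel on periodic lattices, for stationary, non-negative, finite-range input covariances and depths up to $n^2$. In dimension at most three it is of Matérn-5/2 type. The activation replenishes the frequencies that convolution removes, which keeps the smallest eigenvalue polynomial in the depth and limits low-rank compression. We have not identified the constants or proved that the rescaled kernel converges. Biases and irregular graphs are also left open.

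## A Proofs

For $x\in\mathbb Z_n^d$, let $|x|$ be the least Euclidean norm of a representative. Write $\widehat F(\xi)=\sum_xF(x)e^{-i\xi\cdot x}$. Powers of functions are pointwise, and $*$ denotes convolution.

Put $P=a*a$, so that $\widehat P=q=\widehat a^{\,2}$. The assumptions on $a$ give $1-\widehat a(\xi)\asymp|\xi|^2$ and $1+\widehat a\ge2a(0)$. Hence

$$
0\le q\le1,\qquad 1-q(\xi)\asymp|\xi|^2,\qquad q(\xi)\le e^{-c|\xi|^2}. \tag{4}
$$

We also use three elementary facts: $Z_l$ increases, $Z_l/l$ decreases, and $l^{-d/4}\le\kappa_l\le1$. In particular, $Z_l$ and $\kappa_l$ change by bounded factors when $l$ does.

### A.1 Expansion of the Correlation Mapping

**Lemma 4.** *For $\tau\in(0,1]$ and $z\in[0,1]$,*

$$
f(1-\tau+\tau z)-f(1-\tau)=\tau\Big(\alpha z+\sum_{j\ge2}\gamma_jz^j\Big),
$$

*where $\alpha\ge1/2$ and $\gamma_j\ge0$ depend on $\tau$. With $\beta=\alpha+\sum_j\gamma_j$, the following hold.*

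1. *$1-\alpha\asymp1-\beta\asymp\sqrt\tau$.*
2. *$\gamma_j\lesssim\sqrt\tau\,j^{-5/2}$ for all $j$, and $\gamma_j\gtrsim\sqrt\tau\,j^{-5/2}$ for even $j$.*

*Proof.* We have $f'(\rho)=1-\arccos(\rho)/\pi$ and $f''(\rho)=1/(\pi\sqrt{1-\rho^2})$. The Maclaurin coefficients of $f$ are therefore non-negative and sum to $f(1)=1$. Rearranging this series gives the expansion, with $\alpha=f'(1-\tau)$ and $\gamma_j=\tau^{j-1}f^{(j)}(1-\tau)/j!$. Taking $z=1$ shows that $\beta$ is the average of $f'$ over $[1-\tau,1]$. Part 1 follows from $\arccos(1-y)\asymp\sqrt y$.

For part 2, differentiate $f''(\rho)=\pi^{-2}\int_0^\pi(1-\rho\cos\omega)^{-1}d\omega$ to obtain

$$
\gamma_j=\frac1{\pi^2j(j-1)}\int_0^\pi\Big(\frac{\tau\cos\omega}{D(\omega)}\Big)^{j-2}\frac{\tau}{D(\omega)}\,d\omega,\qquad D(\omega)=1-(1-\tau)\cos\omega .
$$

For $\omega<\pi/2$, the absolute value of the integrand at $\pi-\omega$ is at most its value at $\omega$. On this range,

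$$
\frac{\tau\cos\omega}{D}=\Big(1+\frac{\sec\omega-1}{\tau}\Big)^{-1}\le\Big(1+\frac{\omega^2}{3\tau}\Big)^{-1},\qquad
D\ge\max\{\tau,1-\cos\omega\}\ge\frac{\tau+\omega^2/3}{2}.
$$

By Bernoulli's inequality, the integrand is at most $2/(1+(j-1)\omega^2/(3\tau))$. Its integral is $\lesssim\sqrt{\tau/j}$, which proves the upper bound.

For even $j$ the integrand is non-negative. If $\omega\le\sqrt{\tau/j}$, then $\sec\omega-1\le\omega^2\le\tau/j$, and the integrand is at least $(1+1/j)^{-(j-1)}\ge1/e$. This proves the lower bound. ∎

### A.2 Separating a Constant Part

Since $g$ is homogeneous, we may take $\sigma_w^2=2$ and $K^{(1)}_{xx}=1$. Write $K_l(x)=K^{(l)}_{x0}$ and $k_l=K_l(0)$. Recursion (1) becomes

$$
K_{l+1}=P*\big(k_lf(K_l/k_l)\big).
$$

We decompose $K_l=u_l+B_l$, with $u_l$ a constant, starting from $u_1=0$ and $B_1=K_1$. Given $B_l$, define

$$
v_l=B_l(0),\qquad m_l=\sum_xB_l(x),\qquad S_l=B_l/v_l,\qquad\tau_l=v_l/k_l .
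$$

Then $K_l/k_l=1-\tau_l+\tau_lS_l$. Let $\alpha_l,\beta_l,\gamma_{l,j}$ be the coefficients of Lemma 4 at $\tau_l$, and set

$$
u_{l+1}=k_lf(1-\tau_l),\qquad H_l=\alpha_lB_l+v_l\sum_{j\ge2}\gamma_{l,j}S_l^j,\qquad B_{l+1}=P*H_l .
$$

By induction and the Schur product theorem, $B_l$ is even and nonzero, with $B_l\ge0$ and $\widehat B_l\ge0$. Consequently,

$$
0\le S_l\le1,\qquad\widehat B_l\le m_l,\qquad\alpha_lB_l\le H_l\le\beta_lB_l,\qquad\alpha_l\le\frac{m_{l+1}}{m_l}\le\beta_l .
$$

In the Fourier domain,

$$
\widehat B_{l+1}=q\,(\alpha_l\widehat B_l+F_l),\qquad F_l:=v_l\sum_{j\ge2}\gamma_{l,j}\widehat{S_l^j}\ge0. \tag{5}
$$

Because $\rho\le f(\rho)\le1$, the sequence $k_l$ is non-increasing and $u_l$ is non-decreasing. As $u_2=1/\pi$, we have $1/\pi\le k_l\le1$ and $\tau_l\asymp v_l$. For $L\ge2$ it follows that

$$
\Lambda_L(0)\asymp N,\qquad\Lambda_L(\xi)\asymp\widehat B_L(\xi)\quad(\xi\ne0). \tag{6}
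$$

Next, $v_{l+1}\le\max H_l\le\beta_lv_l\le(1-c\sqrt{v_l})v_l$. Thus $v_l^{-1/2}$ increases by at least $c/2$ per layer, and $v_l\lesssim l^{-2}$. By Lemma 4, there is $C_1$ with $\alpha_l\ge e^{-C_1/l}$. Hence

$$
\prod_{i=j}^{l-1}\alpha_i\asymp1\quad\text{and}\quad m_j\asymp m_l\qquad\text{whenever }j\le l\lesssim j. \tag{7}
$$

**Lemma 5.** *For $1\le l\le n^2$,*

$$
\sum_x|x|^2B_l(x)\lesssim l\,m_l,\qquad v_l\asymp m_l\,l^{-d/2},\qquad m_l\asymp Z_l^{-2},\qquad\sqrt{\tau_l}\asymp\kappa_l/l .
$$

*Proof.* Fix an integer $p\ge2C_1$. Put $\psi(x)=(1+|x|^2)^p$ and $R_l=(\sum_x\psi(x)B_l(x)/m_l)^{1/p}$. Let $R_l'$ be the same quantity for the probability distribution $H_l/m_{l+1}$. Since $H_l/m_{l+1}\le B_l/(\alpha_lm_l)$,

$$
R_l'\le e^{1/(2l)}R_l\le\Big(1+\frac2{3l}\Big)R_l .
$$

The distribution $P$ is even and finitely supported. A second-order Taylor expansion at a shortest representative of $x$ therefore gives $P*\psi\le\psi+C\psi^{1-1/p}$. Reduction modulo $n$ can only decrease the left side.

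By Jensen's inequality, $R_{l+1}^p\le(R_l')^p+C(R_l')^{p-1}$. Hence $R_{l+1}\le(1+\frac2{3l})R_l+C$. Induction yields $R_l\lesssim l$, and another use of Jensen's inequality proves the first claim.

It follows that half of the mass of $B_l$ lies within distance $C\sqrt l$ of the origin. Since $B_l\le v_l$, we get $v_l\gtrsim m_ll^{-d/2}$.

The reverse bound is immediate for $l=1$. For $l\ge2$, put $h=\lfloor l/2\rfloor$. The inequalities $H_i\le B_i$ give $B_l\le P^{*(l-h)}*B_h$. By (4), (7), and $l\le n^2$,

$$
v_l\le\frac{m_h}{N}\sum_\xi q(\xi)^{l-h}\lesssim\frac{m_l}N\Big(1+\frac n{\sqrt l}\Big)^d\lesssim m_l\,l^{-d/2}.
$$

Finally, Lemma 4 gives

$$
m_{l+1}^{-1/2}-m_l^{-1/2}\asymp\sqrt{v_l/m_l}\asymp l^{-d/4}.
$$

Since $m_1\asymp1$, summation proves the third claim. The fourth follows from the second and third. ∎

Lemma 5, (4), and $\cos y\ge1-y^2/2$ provide a constant $c_1\in(0,1]$ such that, for $1\le j\le n^2$,

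$$
j|\xi|^2\le c_1\quad\Longrightarrow\quad\widehat B_j(\xi)\ge m_j/2\ \text{ and }\ q(\xi)^j\ge1/2. \tag{8}
$$

We choose $n_0\ge2\pi\sqrt{d/c_1}$.

### A.3 Shape of the Covariance

**Lemma 6.** *For $1\le l\le n^2$,*

$$
\frac1N\sum_\eta|\eta|^2\,\widehat S_l(\eta)\lesssim\frac1l,\qquad 1-S_l(x)\asymp\min\Big\{1,\frac{|x|^2}l\Big\}.
$$

*Proof.* For an even function $F$, define the energy

$$
\mathcal E(F)=\sum_xP(x)\big(F(0)-F(x)\big)=\frac1N\sum_\eta(1-q(\eta))\widehat F(\eta).
$$

The first expression and $0\le f'\le1$ give $\mathcal E(H_i)\le\mathcal E(B_i)$. The second gives $\mathcal E(B_{i+1})\le\mathcal E(H_i)$. Moreover,

$$
v_i-v_{i+1}\ge H_i(0)-v_{i+1}=\mathcal E(H_i).
$$

For $l\ge2$, sum this over $h\le i<l$, with $h=\lfloor l/2\rfloor$. We obtain $(l-h)\mathcal E(B_l)\le v_h\lesssim v_l$ by Lemma 5. Also $\mathcal E(B_1)\le v_1$. Together with (4), this proves the first claim.

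The upper bound on $1-S_l$ now follows from $S_l\ge0$ and

$$
1-S_l(x)=\frac1N\sum_\eta\widehat S_l(\eta)\big(1-\cos(\eta\cdot x)\big). \tag{9}
$$

For the lower bound, let $r=\min\{\sqrt{c_1/d},\,2\pi/\sqrt l\}$. Then $r\asymp l^{-1/2}$ and $2\pi/n\le r\le1$. The integer $j=\min\{l,\lfloor c_1/(dr^2)\rfloor\}$ satisfies $j\ge1$ and $j\asymp l$. For $\|\eta\|_\infty\le r$, relations (5), (7), and (8) give

$$
\widehat B_l(\eta)\gtrsim q(\eta)^{l-j}\widehat B_j(\eta)\gtrsim m_l .
$$

Thus $\widehat S_l\gtrsim l^{d/2}$ on this box. It contains $(2J+1)^d\asymp Nl^{-d/2}$ frequencies, where $J=\lfloor nr/(2\pi)\rfloor\ge1$. Keeping only these terms in (9) gives

$$
1-S_l(x)\gtrsim1-\prod_{i=1}^dD_J(2\pi x_i/n),\qquad
D_J(\omega)=\frac{\sum_{|k|\le J}\cos k\omega}{2J+1}=\frac{\sin((2J+1)\omega/2)}{(2J+1)\sin(\omega/2)}.
$$

Let $|\omega|\le\pi$. If $(2J+1)|\omega|\ge2\pi$, then $|D_J(\omega)|\le1/2$. Otherwise $D_J(\omega)\ge0$, and all $|k\omega|\le\pi$, so $1-D_J(\omega)\gtrsim J^2\omega^2$. In both cases, $|D_J(\omega)|\le1-c\min\{1,J^2\omega^2\}$. Apply this to the largest coordinate of a shortest representative of $x$, and use $J\asymp n/\sqrt l$. ∎

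### A.4 The Spectrum Created by One Activation

The next lemma identifies the Matérn-3/2 source in (5). Put $\delta=1/(2(d+2)\sqrt d)$.

**Lemma 7.** *For $1\le l\le n^2$ and every $\xi$, with $t=l|\xi|^2$,*

$$
\frac{\kappa_l}l\,\frac{m_l}{(1+t)^{(d+3)/2}}\;\lesssim\;F_l(\xi)\;\lesssim\;\frac{\kappa_l}l\left[\frac{m_l}{(1+t)^{(d+3)/2}}+\max_{|\eta|\ge\delta|\xi|}\widehat B_l(\eta)\right].
$$

*Proof.* Write $S=S_l$. By Lemma 6, $S(x)\le e^{-c|x|^2/l}$ for $|x|^2\le l$, and $S(x)\le e^{-c}$ elsewhere. On the latter region, use $S^j\le e^{-c(j-1)}S$ and Lemma 5. For all $j\ge1$, we obtain

$$
\sum_xS(x)^j\lesssim1+(l/j)^{d/2},\qquad\sum_x|x|^2S(x)^j\lesssim(l/j)^{d/2+1}. \tag{10}
$$

*Lower bound.* Lemma 6 also gives $S(x)^j\ge1/2$ for $|x|^2\le cl/j$. Hence $\sum_xS(x)^j\gtrsim(l/j)^{d/2}$, and

$$
\widehat{S^j}(\xi)\ge\sum_xS(x)^j-\frac{|\xi|^2}2\sum_x|x|^2S(x)^j\ge(l/j)^{d/2}\,(c-Ct/j).
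$$

For a sufficiently large $C'$, this is $\gtrsim(l/j)^{d/2}$ whenever $j\ge C'(1+t)$. Every term in $F_l$ is non-negative, so we may keep only the even $j$ in this range. Lemma 4 gives

$$
F_l(\xi)\gtrsim v_l\sqrt{\tau_l}\;l^{d/2}(1+t)^{-(d+3)/2}.
$$

By Lemma 5, this is the desired bound.

*Upper bound.* Let $S^*=\max_{|\eta|\ge\delta|\xi|}\widehat S(\eta)$. By Lemmas 4 and 5, it suffices to prove

$$
\sum_{j\ge2}j^{-5/2}\,\widehat{S^j}(\xi)\lesssim l^{d/2}(1+t)^{-(d+3)/2}+S^*. \tag{11}
$$

By (10), the terms with $j>t$ contribute at most a constant times

$$
(1+t)^{-3/2}+l^{d/2}(1+t)^{-(d+3)/2}.
$$

The second summand controls the first, because $1+t\lesssim l$.

Now let $2\le j\le t$. The function $\widehat S/N$ is a symmetric probability distribution on the frequencies. If $\eta_1,\dots,\eta_j$ are independent samples from it, then

$$
\widehat{S^j}(\xi)=N\Pr(\eta_1+\dots+\eta_j\equiv\xi\bmod2\pi).
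$$

The part of this event in which some $|\eta_i|>\delta|\xi|$ has probability at most $jS^*/N$. To see this, take a union bound over $i$ and condition on the other samples.

On the remaining part, each $\eta_i$ equals its truncation $\bar\eta_i=\eta_i\mathbf 1\{|\eta_i|\le\delta|\xi|\}$. Their sum in $\mathbb R^d$ has norm at least $|\xi|$, since $\xi$ is a shortest representative. Split the indices into groups of sizes $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$. In one group, some coordinate of the truncated sum must have absolute value at least $|\xi|/(2\sqrt d)$.

We use the following consequence of Bennett's inequality (Bennett, 1962). If independent centered variables satisfy $|X_i|\le y$ and have total variance at most $V$, then for $z>0$,

$$
\Pr\Big(\sum_iX_i\ge z\Big)\le\Big(\frac{eV}{zy}\Big)^{z/y}.
$$

The vectors $\bar\eta_i$ are symmetric in $\mathbb R^d$, because $\delta|\xi|<\pi$. Take $y=\delta|\xi|$ and $z=|\xi|/(2\sqrt d)$, so that $z/y=d+2$. Lemma 6 allows $V=Cj/l$. The event just described for a given group thus has probability $\lesssim(j/t)^{d+2}$.

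Conditionally on that group, the sum of the other group must equal one specified frequency. By (10) and $j\le t\lesssim l$, this has probability $\lesssim(l/j)^{d/2}/N$. Altogether,

$$
\widehat{S^j}(\xi)\lesssim jS^*+(l/j)^{d/2}(j/t)^{d+2}.
$$

Multiplying by $j^{-5/2}$ and summing over $2\le j\le t$ proves (11). ∎

### A.5 Proof of Theorem 1

Fix $2\le L\le n^2$ and $\xi$. Write $h=\lfloor L/2\rfloor$, $t=L|\xi|^2$, $q=q(\xi)$, and

$$
G=\kappa_Lm_L\,q\,(1+t)^{-(d+5)/2}.
$$

By (6) and Lemma 5, we must show that $\widehat B_L(\xi)\asymp m_Lq^L+G$.

Since $|\xi|$ is bounded, (4) gives $q^{L/2}\lesssim qe^{-ct}$. Hence, for each fixed exponent $C'$,

$$
\kappa_Lm_L\,q^{L/2}(1+t)^{C'}\lesssim G. \tag{12}
$$

**Step 1: Summing the last half of the layers.** Iterating (5) and using (7), we have

$$
\widehat B_L(\xi)\asymp q^{L-h}\widehat B_h(\xi)+\Sigma,\qquad\Sigma=\sum_{l=h}^{L-1}q^{L-l}F_l(\xi). \tag{13}
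$$

By (4),

$$
\sum_{i=1}^{L-h}q^i\asymp\frac{qL}{1+t}.
$$

This sum supplies the additional power of $1+t$. Define the finite number

$$
M=\max_{1\le l\le n^2}\;\max_\eta\;\frac{\widehat B_l(\eta)}{m_l}\,(1+l|\eta|^2)^{(d+5)/2}.
$$

For $h\le l<L$, the quantities $l,m_l,\kappa_l$ are comparable to $L,m_L,\kappa_L$. Lemma 7 therefore gives

$$
G\lesssim\Sigma\lesssim G\Big(1+\frac M{1+t}\Big). \tag{14}
$$

**Step 2: Bounding $M$.** The first term in (13) is $\lesssim m_Le^{-ct}$. Since $\kappa_Lq\le1$, there is a constant $C_2$ such that, for all $2\le L\le n^2$ and all $\xi$,

$$
\frac{\widehat B_L(\xi)}{m_L}(1+t)^{(d+5)/2}\le C_2\Big(1+\frac M{1+t}\Big).
$$

Consider a pair $(L,\xi)$ at which $M$ is attained. If $L\ge2$ and $1+t\ge2C_2$, then $M\le C_2+M/2$. Otherwise $t$ is bounded, and $\widehat B_L\le m_L$ bounds $M$ directly. Thus $M\lesssim1$. Returning to an arbitrary pair, (13) and (14) become

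$$
\widehat B_L(\xi)\asymp q^{L-h}\widehat B_h(\xi)+G. \tag{15}
$$

If $d\le3$, then $\kappa_L\asymp1$. By (12), both $q^{L-h}\widehat B_h(\xi)$ and $m_Lq^L$ are $\lesssim G$. This proves (2) and (3) in these dimensions.

**Step 3: The diffusion term.** For general $d$, it remains to replace the first term of (15) by $m_Lq^L$. There are three cases.

If $|\xi|^2>c_1$, then $\kappa_L^{-1}\le L^{d/4}\lesssim(1+t)^{d/4}$. By (12), both terms are again $\lesssim G$.

If $h|\xi|^2\le c_1$, then (7), (8), and $L\le3h$ show that both terms are $\asymp m_L$.

In the remaining case, $j=\lfloor c_1/|\xi|^2\rfloor$ satisfies $1\le j<h$ and $L/j\lesssim t$. By Lemmas 4 and 5, and because $Z_L/Z_l\le L/l$,

$$
m_j-m_L\le\sum_{l=j}^{L-1}(1-\alpha_l)m_l\lesssim\sum_{l=j}^{L-1}l^{-d/4}Z_l^{-3}\lesssim(L/j)^{3+d/4}\,\kappa_Lm_L .
$$

Thus (12) gives $q^{L/2}(m_j-m_L)\lesssim G$.

The function $B_l-H_l$ is non-negative and has total mass $m_l-m_{l+1}$. It follows that $|\widehat B_{l+1}-q\widehat B_l|\le m_l-m_{l+1}$. Telescoping from $j$ to $h$ yields

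$$
\big|q^{L-h}\widehat B_h(\xi)-q^{L-j}\widehat B_j(\xi)\big|\le q^{L/2}(m_j-m_L)\lesssim G .
$$

By (8), $q^{L-j}\widehat B_j(\xi)\asymp m_jq^L$. Finally, $0\le m_jq^L-m_Lq^L\lesssim G$. Substituting these estimates in (15) completes the proof. ∎

### A.6 Proof of Theorem 2

We have $\min_\xi q(\xi)=\sigma_{\min}(A)^2$ and

$$
Z_L^{-2}\kappa_LL^{-(d+5)/2}=\big(Z_LL^{(d+2)/4}\big)^{-3}.
$$

The lower bound follows from Theorem 1 and $1+L|\xi|^2\lesssim L$.

For the upper bound, let $\xi_*$ minimize $q$. By (4), $1-q(\xi_*)\gtrsim\max_\xi|\xi|^2\gtrsim1$, and hence $|\xi_*|\gtrsim1$. The second term of (2) at $\xi_*$ then has the claimed order. The first is at most a constant times the second, because $q(\xi_*)^L\le q(\xi_*)e^{-c(L-1)}$ and $\kappa_L\ge L^{-d/4}$. ∎

### A.7 Proof of Theorem 3

By the Eckart–Young theorem, $r_\star$ is the number of eigenvalues of $\Omega$ that are at least $1/2$. This equals the number of eigenvalues of $\bar K_{bb}$ that are at least $\epsilon$.

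Two Fourier modes agree on the sublattice exactly when their frequencies differ by an element of $\frac{2\pi}s\mathbb Z^d$. The eigenvalues of $\bar K_{bb}$ are therefore

$$
\mu(\xi)=s^{-d}\sum_{\eta\,\in\,\xi+\frac{2\pi}s\mathbb Z^d}\Lambda_L(\eta),
$$

indexed by the $N_b$ frequencies $\xi\in(-\pi/s,\pi/s]^d$. The sum is restricted to $\eta\in(-\pi,\pi]^d$.

Put $R=(\epsilon s^dL^{9/2})^{-1/(d+5)}$. With $c\le1$, the assumption on $\epsilon$ gives $R\ge L^{-1/2}\ge1/n$.

*Lower bound.* Let $0<|\xi|\le c'\min\{R,1/s\}$, with $c'\le1$ small enough that $q(\xi)\ge1/2$. By (3),

$$
\mu(\xi)\gtrsim s^{-d}\min\big\{L^{d/2-2},\,L^{-9/2}|\xi|^{-(d+5)}\big\}\ge\epsilon\min\big\{c^{-1},\,(c')^{-(d+5)}\big\}.
$$

For sufficiently small $c$ and $c'$, this gives $\mu(\xi)\ge\epsilon$. Also $\mu(0)\ge1\ge\epsilon$, since $\mu(0)$ is a row sum of $\bar K_{bb}$. Including zero, the number of these frequencies is $\gtrsim N\min\{R,1/s\}^d=\min\{NR^d,N_b\}$.

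*Upper bound.* For $\xi\ne0$ in $(-\pi/s,\pi/s]^d$ and $k\in\mathbb Z^d\setminus\{0\}$, we have $|\xi+2\pi k/s|\gtrsim|k|/s\gtrsim|k|\,|\xi|$. Summing (3) gives

$$
\mu(\xi)\lesssim s^{-d}L^{-9/2}|\xi|^{-(d+5)}=\epsilon\,(R/|\xi|)^{d+5}.
$$

Hence $\mu(\xi)\ge\epsilon$ forces $|\xi|\lesssim R$. The number of such frequencies, including zero, is $\lesssim(1+nR)^d\lesssim NR^d$. It is also at most $N_b$. ∎
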